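# DIMENSION-FREE CENTROID SELECTION UNDER A MARGIN: TRADING TRAINING ERROR FOR THE NUMBER OF CENTROIDS

Claude

*Autonomous unpublished manuscript*

Centroid based nearest neighbor classifiers keep a few training compounds and give every query the class of the closest one. The smallest set of centroids that makes no training error is hard to approximate. In this paper we show that, under a margin condition, a small training error removes all dependence on the dimension and on the size of the training set. Suppose that, in an arbitrary metric space, some $k$ centroids place every training point closer to its own class than to the other by a factor of more than $1+\gamma$. For $\gamma\le 1/2$, we find in polynomial time $k^{O(\log(1/\gamma)/(\gamma\varepsilon))}$ centroids that misclassify at most an $\varepsilon$ fraction of the training set. Under the randomized Exponential Time Hypothesis, this exponent is optimal up to an absolute constant factor for all sufficiently small $\gamma$ and $\varepsilon$. The same method rounds the linear program of Dao *et al.* with neighborhood size $T$, giving error $\varepsilon$ with at most $2^{T/\varepsilon}$ times its integer optimum. For $T\ge2$ and sufficiently small $\varepsilon$, the exponent $T/\varepsilon$ is optimal up to a constant factor unless P = NP.

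## 1. INTRODUCTION

The bioactivity of a new compound is often predicted from the most similar compound that has already been assayed. Such predictions are slow when the assayed library is large, and a classifier that memorizes the library may overfit. A natural remedy is to retain a few representative compounds, called centroids. Since compounds are described by many descriptors, one would like guarantees on the number of centroids that do not deteriorate with the dimension.

**Centroid selection.** A set of centroids is *consistent* if it classifies the whole training set correctly. Hart [18] introduced this notion, and Wilfong [23] proved that finding a smallest consistent set is NP-hard. Dao *et al.* [8] call this task Combinatorial Centroid Selection (CCS). They observe that its natural linear program has useless solutions, and repair it by requiring every point to have a centroid of its own class no farther than its $T$-th nearest point of the other class. They keep either the support of the fractional solution or only its top-ranked compounds, and plot accuracy against the number of centroids. Neither rounding comes with an approximation guarantee. Their experiment raises the question studied here: which trade-offs between accuracy and the number of centroids can an efficient algorithm guarantee?

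**Methods with guarantees.** Gottlieb *et al.* [15] construct consistent sets with a size bound exponential in the doubling dimension, and prove a nearly matching hardness of approximation. Flores-Velazco and Mount [13] introduce consistency with a multiplicative margin, which is the condition for approximate nearest neighbor search to classify every training point correctly. Their size bounds for it are again exponential in the dimension, and they extend the hardness result to it.

Set cover gives logarithmic approximations for two more restrictive problems: selective subsets [22, 13], essentially the case $T=1$, and CCS with one class kept entirely [8]. Exact algorithms and lower bounds on their running time appear in [5, 7, 14]. To our knowledge, for small margins no efficient algorithm was known to return a number of centroids polynomial in the optimum, even with a constant training error.

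**Our contributions.** We give such an algorithm for every metric space, and determine the order of the best possible exponent under the randomized Exponential Time Hypothesis (ETH). We obtain matching bounds for two other benchmarks as well (Table 1). The margin and neighborhood conditions restrict only the optimum against which the output is compared. Every training set has sets of centroids that satisfy them.

Table 1. Number of centroids for training error at most $\varepsilon$ in polynomial time. Here $\ell_\gamma=1+\lceil\log_{1+\gamma}(1/\gamma)\rceil$, and $c>0$ is an absolute constant. The lower bounds are for fixed $\varepsilon,\gamma\le c$, $t\ge1/c$ and $T\ge2$.

| The benchmark $k$ is the smallest size of | Achievable | Not achievable | Assuming |
|---|---|---|---|
| a set with margin $\gamma$ | $k^{1+\ell_\gamma/\varepsilon}$ | $k^{c\ell_\gamma/\varepsilon}$ | randomized ETH |
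| a consistent set, for data with at most $t$ distinct distances | $k^{1+t/\varepsilon}$ | $k^{ct/\varepsilon}$ | randomized ETH |
| a consistent set with neighborhood size $T$ | $2^{T/\varepsilon}k$ | $2^{cT/\varepsilon}k$ | P ≠ NP |

The algorithm samples centroids from a linear program and stops at a suitable scale. Averaging over scales is an idea from Zwick's algorithm for Horn formulas [24]. An exponent that counts alternations also occurs in learning decision lists [9]. Most of the work lies in the lower bounds, and we credit their ingredients where they are used.

## 2. Methods

Let $P$ be a training set of $n$ points in a metric space with distance $d$. There are two nonempty classes, and points of different classes are at positive distance. The *friends* of $p$ are the points of its class, including $p$. The other points are its *enemies*. As in [8], a set $S\subseteq P$ of centroids classifies $p$ correctly if one of the centroids nearest to $p$ is a friend. The fraction of misclassified points is the *error* of $S$. We use three benchmarks.

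- $\mathrm{OPT}$ is the smallest size of a consistent set.
- $\mathrm{OPT}_\gamma$ is the smallest size of a set with *margin* $\gamma$. In such a set, the distance from each $p\in P$ to its nearest enemy centroid exceeds $1+\gamma$ times the distance to its nearest friendly centroid. These are the $\gamma$-consistent sets of [13].
- $\mathrm{OPT}^{(T)}$ is the smallest size of a consistent set in which each $p$ has a friendly centroid no farther than its $T$-th nearest enemy. Here $T$ is at most the size of the smaller class.

**A Linear Program Based Solution.** To each point $p$ we will attach a set $G_p\subseteq P$ and at most $\ell-1$ pairs $(E,F)$ of disjoint subsets of $P$. A set $S$ *certifies* $p$ if it meets $G_p$ and, for each of these pairs, meets $F$ whenever it meets $E$. The sets will always be chosen so that certified points are classified correctly. For an integer $\kappa\ge2$, consider the following program, where $\delta(A)=\sum_{x\in A}\delta(x)$.

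$$
\begin{aligned}
\text{minimize}\quad&\delta(P)\\
\text{s.t.}\quad&\delta(E)\le(\kappa-1)\,\delta(F)&&\text{for every attached pair }(E,F)\\
&\delta(G_p)\ge1&&p\in P\\
&0\le\delta(p)\le1&&p\in P
\end{aligned}\tag{1}
$$

**Lemma 2.1.** *Let $\delta$ be a rational feasible solution of (1) and let $K=\lceil\delta(P)\rceil$. In deterministic polynomial time one can find a sequence $s_1,\dots,s_n\in P$ such that the fraction $u_N$ of points not certified by $\{s_1,\dots,s_N\}$ satisfies*

$$\sum_{N=K}^{n}\frac{u_N}{N}\le\ell\ln\kappa.\tag{2}$$

*Hence, for every $\varepsilon>0$, one can find at most $K\kappa^{\ell/\varepsilon}$ centroids with error at most $\varepsilon$.*

**Proof.** Draw the $s_i$ independently from the distribution $\delta/\delta(P)$. Consider a pair $(E,F)$ in which $F$ has probability $x$ and $E$ has probability $y\le(\kappa-1)x$. The first $N$ draws meet $E$ and miss $F$ with probability $(1-x)^N-(1-x-y)^N$. This is zero if $x=0$. Otherwise,

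$$\sum_{N\ge1}\frac{(1-x)^N-(1-x-y)^N}{N}=\ln\frac{x+y}{x}\le\ln\kappa.$$

The first $N$ draws miss $G_p$ with probability at most $(1-1/K)^N$, and

$$\sum_{N\ge K}\frac{(1-1/K)^N}{N}\le\frac1K\sum_{N\ge K}(1-1/K)^N=(1-1/K)^K<\ln 2.$$

So (2) holds in expectation. Given an initial part of the sequence, each of these events has conditional probability $0$, $1$, a power, or a difference of two powers. We can therefore fix the $s_i$ one at a time without increasing the conditional expectation of this union bound.

Return the first prefix with $N\ge K$ and $u_N\le\varepsilon$, or all of $P$ if there is none. Let $M=\lfloor K\kappa^{\ell/\varepsilon}\rfloor$. If $M>n$, the size bound is trivial. Otherwise $\sum_{N=K}^M1/N\ge\ln((M+1)/K)\ge(\ell/\varepsilon)\ln\kappa$, and (2) gives some $N\le M$ with $u_N\le\varepsilon$. □

Inequality (2) bounds the area under the curve of training error against the logarithm of the number of centroids. In particular, one ranking of the compounds works for every $\varepsilon$.

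**Fixed Size Neighborhood Based Solution.** With $\kappa=2$ and the sets chosen below, (1) is the program of Dao *et al.*

**Theorem 2.2.** *In polynomial time one can find at most $2^{T/\varepsilon}\,\mathrm{OPT}^{(T)}$ centroids with error at most $\varepsilon$.*

**Proof.** Let $e_i$ be the $i$-th nearest enemy of $p$, and let $F_i$ be the set of friends within distance $d(p,e_i)$ of $p$. Attach $G_p=F_T$ and the pairs $(\{e_i\},F_i)$ for $i<T$. A set certifies $p$ exactly when it meets $F_T$ and classifies $p$ correctly. Thus the optimum of (1) is at most $\mathrm{OPT}^{(T)}$, and Lemma 2.1 applies. □

**Margin Based Solution.** A point may have arbitrarily many enemies closer than its centroid. To handle this, we put many enemies into one set $E$ and pay for it through $\kappa$.

**Lemma 2.3.** *If some set of $k$ points certifies every point, then in polynomial time one can find at most $k^{1+\ell/\varepsilon}$ centroids with error at most $\varepsilon$.*

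**Proof.** Such a set contains both classes, so $k\ge2$. If it meets $E$, it has at least one point in $F$ and at most $k-1$ in $E$. Its indicator vector is therefore feasible for (1) with $\kappa=k$. Find the least $\kappa\in\{2,\dots,n\}$ for which (1) has a solution of value at most $\kappa$. Then $\kappa\le k$, and Lemma 2.1 applies. □

**Theorem 2.4.** *For rational $0<\gamma\le1$, in time polynomial in the input size and $1/\gamma$, one can find at most $\mathrm{OPT}_\gamma^{\,1+\ell_\gamma/\varepsilon}$ centroids with error at most $\varepsilon$.*

**Proof.** Write $\ell=\ell_\gamma$. Let $p'$ be a nearest enemy of $p$, and put $d_i=(1+\gamma)^i\,d(p,p')$. Let $G_p$ be the set of friends at distance less than $d_{\ell-1}$ from $p$. For $1\le i<\ell$, attach the pair $(E_i,F_i)$, where $E_i$ consists of the enemies at distance in $[d_{i-1},d_i)$ and $F_i$ of the friends at distance less than $d_{i-1}$. Every enemy lies in some $E_i$ or is at distance at least $d_{\ell-1}$. Hence a certified point has a friendly centroid strictly closer than all enemy centroids.

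By Lemma 2.3, it remains to show that a set $S$ with margin $\gamma$ certifies $p$. If $S$ meets $E_i$, then it meets $F_i$ by the definition of margin. Let $y$ and $y'$ be the distances from $p$ and $p'$ to their nearest friendly centroids. The triangle inequality gives

$$(1+\gamma)y<d_0+y',\qquad(1+\gamma)y'<d_0+y.$$

Thus $\max\{y,y'\}<d_0/\gamma\le d_{\ell-1}$, and $S$ meets $G_p$. □

**When there are few distinct distances.** No margin is needed when distances take few values, as they do for sparse binary descriptors.

**Theorem 2.5.** *If $P$ has at most $t$ distinct positive distances, then in polynomial time one can find at most $\mathrm{OPT}^{1+t/\varepsilon}$ centroids with error at most $\varepsilon$.*

**Proof.** Let $d_1<\dots<d_s$, with $s\le t$, be the distances from $p$ to its enemies. Let $E_i$ be the set of enemies at distance $d_i$, and $F_i$ the set of friends within distance $d_i$. Attach $G_p=F_s$ and the pairs $(E_i,F_i)$ for $i<s$. Certified points are classified correctly. A consistent set contains both classes, so it certifies every point. Now apply Lemma 2.3. □

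## 3. Hard Data Sets

We construct two families of data sets. The first shows that Theorems 2.4 and 2.5 are tight, and the second does the same for Theorem 2.2.

The randomized ETH states that, for some $\zeta>0$, no bounded-error randomized algorithm decides the satisfiability of 3-CNF formulas with $\nu$ clauses in time $O(2^{\zeta\nu})$; see [19]. We use the quasi-linear PCP theorem [4, 10] as stated in [11, Theorem 6]. In polynomial time it turns such a formula $\varphi$ into a 3-CNF formula $\Phi$ with $N\le\nu\log^{O(1)}\nu$ clauses, in which each variable occurs $O(1)$ times. If $\varphi$ is satisfiable, so is $\Phi$. Otherwise every assignment violates at least $\eta_0N$ clauses of $\Phi$, for an absolute constant $\eta_0>0$. By taking disjoint copies we may assume $N\ge\nu$.

Throughout, $\nu$ is large, and "with high probability" means with probability $1-o(1)$. We use the following Chernoff bound: among $m$ independent events, each of probability at most $\beta/6$, at least $\beta m$ occur with probability at most $2^{-\beta m}$.

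**Block assignments.** Put

$$q=\lfloor\nu^{1/7}\rfloor,\qquad Q=2^{\lceil\ln^2\nu\rceil},\qquad r=\nu^2Q,\qquad a=\lceil\ln^5\nu\rceil.$$

Note that $Q$ grows faster than every fixed power of $\nu$. In the spirit of [1, 11], assign the clauses of $\Phi$ independently and uniformly to $q$ blocks. An *atom* is a block together with an assignment to its variables that satisfies its clauses. Two atoms of different blocks *conflict* if they disagree on a variable. Let $U$ be the set of atoms.

A *demand* is an $a$-tuple of blocks. A *choice* for a demand is a conflict-free set of atoms, one for each block in the demand. A set $R\subseteq U$ *serves* a demand if it contains a choice for it. Let $X$ be a multiset of $r^3$ independent uniformly random demands. Let $\Lambda_x$ be the set of choices for $x\in X$, and let $\Lambda$ be the disjoint union of these sets.

Call two clauses adjacent if they share a variable. With high probability, every block has at most $2N/q$ clauses, and every two distinct blocks are joined by $O(N/q^2)$ adjacent pairs. Indeed, each of these $O(q^2)$ counts has variance $O(N)$, so Chebyshev's inequality bounds the failure probability by $O(q^6/N)$. We condition on this event, and abort the construction if it fails. Then $|U|^a$ and $|\Lambda|$ are $2^{o(\nu)}$.

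The next proof adapts the container method of Kleitman and Winston [20]. Related arguments are used for testing satisfiability [2, 6].

**Lemma 3.1.** *If $\varphi$ is unsatisfiable, then with high probability every $R\subseteq U$ serves at most an $|R|/r$ fraction of $X$.*

**Proof.** For a sufficiently small constant $\eta>0$, the following holds.

(∗) *If one atom is picked from each of more than $(1-\eta)q$ blocks, then at least $\eta q^2$ ordered pairs of picked atoms conflict.*

To see this, give each variable its value in some picked atom containing it, or an arbitrary value if there is none. At least $(\eta_0-2\eta)N$ clauses of the picked blocks are violated. Each of them is adjacent to a clause whose picked atom conflicts with its own. Two blocks account for only $O(N/q^2)$ such adjacencies, which proves (∗).

Fix $R$ with $|R|\le r$, and let $C\subseteq R$ be conflict-free. Let $R_i$ initially be the set of atoms of block $i$ in $R$. The *score* of a remaining atom is the sum, over all nonempty $R_i$, of the fraction of $R_i$ that conflicts with it.

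Suppose fewer than $\eta q$ of the $R_i$ are empty. Applying (∗) to independent uniform picks from the nonempty ones shows that some remaining atom has score at least $\eta q$. Let $u$ be the first such atom in a fixed order.

- If $u\notin C$, delete $u$.
- If $u\in C$, *record* $u$ and delete all atoms that conflict with it.

Repeat until at least $\eta q$ of the $R_i$ are empty. Every step deletes an atom, and no atom of $C$ is ever deleted.

The potential $\sum_{R_i\ne\emptyset}(1+\ln|R_i|)$ is initially at most $q(1+\ln r)$. Deleting a fraction $y$ of some $R_i$ lowers it by at least $y$. Hence at most $(1+\ln r)/\eta$ atoms are recorded. The set of recorded atoms determines the whole run. So, as $C$ varies, there are at most $(r+1)^{(1+\ln r)/\eta}$ outcomes.

A demand served by $R$ avoids all empty blocks of some outcome. A random demand is therefore served with probability at most

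$$(r+1)^{(1+\ln r)/\eta}(1-\eta)^a\le\exp\big(O(\ln^4\nu)-\eta\ln^5\nu\big)\le\frac1{6r}.$$

By the Chernoff bound, $R$ serves more than a $1/r$ fraction of $X$ with probability at most $2^{-r^2}$. There are at most $(|U|+1)^r=2^{o(\nu r)}$ such sets $R$, so a union bound settles the case $1\le|R|\le r$. The other cases are trivial. □

**Ranked lists.** A *list* is a sequence $(E_b,F_b,E_{b-1},F_{b-1},\dots,E_1,F_1)$ of subsets of a set $V$. It is *good* for $A\subseteq V$ if some entry meets $A$ and the first such entry is an $F_j$. Otherwise it is *bad*. Later, a list will describe the order in which a point sees its possible centroids.

**Lemma 3.2.** *Fix an integer $b\ge1$ and $\tau>0$. In randomized time $2^{o(\nu)}$ one can construct a set $V$ and $M=\nu^3Q^b$ lists such that, with high probability:*

*(a) if $\varphi$ is satisfiable, there is a nonempty $A^*\subseteq V$ with $|A^*|\le Q^4$ for which at most $\nu^{b+4}$ lists are bad;*

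*(b) if $\varphi$ is unsatisfiable, then for every $A\subseteq V$ at most $\tau M$ lists are good.*

**Proof.** Let $V$ be the disjoint union of the layers $V_j=U^{j-1}\times\Lambda$ for $1\le j\le b$. An element $(\omega,\lambda)\in V_j$ *uses* the tuples $(\omega,u)\in U^j$ with $u\in\lambda$.

The lists are generated independently as follows. Let $W_0$ contain the empty tuple. For $1\le j\le b$, include each tuple of $U^j$ in $W_j$ independently with probability $Q^{-j}$, and pick $x_j\in X$ uniformly. Put

$$F_j=W_{j-1}\times\Lambda_{x_j},\qquad E_j=\{v\in V_j: v\text{ uses a tuple of }W_j\}.$$

(a) A satisfying assignment gives a conflict-free set $U^*$ of $q$ atoms, which contains a choice $\lambda_x$ for every $x\in X$. Let

$$A^*=\bigcup_{j=1}^b(U^*)^{j-1}\times\{\lambda_x:x\in X\}.$$

Then $|A^*|\le bq^{b-1}r^3\le Q^4$, and $A^*$ always meets $F_1$. If it meets $E_j$, then $W_j$ meets $(U^*)^j$. For $j<b$ it follows that $A^*$ meets the earlier entry $F_{j+1}$. So a list is bad only if $W_b$ meets $(U^*)^b$. The expected number of bad lists is at most $Mq^bQ^{-b}\le\nu^{b+3}$, and Markov's inequality applies.

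(b) Condition on the conclusion of Lemma 3.1. Given $A$, let $A_j\subseteq U^j$ be the set of tuples used by $A\cap V_j$. Let $h$ be the largest $j$ with $|A_j|\ge\nu Q^j$, or $0$ if there is none. The *signature* of $A$ consists of $h$, the sets $A_j$ for $j>h$, and, if $h>0$, a subset $A_h'\subseteq A_h$ of size $\nu Q^h$. The number of signatures is at most

$$(b+1)(|U|^b+1)^{b\nu Q^b}=2^{o(M)}.$$

If a list is good for $A$, then either $A$ meets some $F_j$ with $j>h$, or $h>0$ and $A$ misses $E_h$. Hence one of the following events occurs.

- For some $j>h$ and $\omega\in W_{j-1}$, the set $\{u:(\omega,u)\in A_j\}$ serves $x_j$. For each $j$, Lemma 3.1 and a union bound over $\omega$ bound the probability by $Q^{-(j-1)}|A_j|/r\le1/\nu$.
- We have $h>0$ and $W_h$ misses $A_h'$. The probability is at most $e^{-\nu}$.

These events depend on $A$ only through its signature, and their total probability is at most $\tau/6$. For a fixed signature, they occur in at least $\tau M$ lists with probability at most $2^{-\tau M}$. A union bound over signatures completes the proof. □

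**Nested data set.** One list occupies $O(b)$ distance values within a factor of two of each other. We nest the lists at $L$ scales and chain $g$ generations of the result. The parameters $b$, $L$ and $g$ will supply the factors $1/\gamma$, $\log(1/\gamma)$ and $1/\varepsilon$ of the exponent. Points come in oppositely labeled twins that can be classified from afar, a device also used in [15].

Fix positive integers $b,L,g$ such that $z=4b+4$ is at least $10\cdot2^L$. Apply Lemma 3.2 with $\tau=1/(4gL)$.

A *unit* is a complete $M$-ary tree of height $L$. The children of each internal node correspond to the $M$ lists. Each internal node owns a private copy of $V$, whose elements are called *sites*. Each leaf has height $0$ and owns one site, which we identify with the leaf. The *cluster* of a node is the set of sites owned by it and by its descendants in the unit.

Generation 1 consists of one unit. For $i<g$, a new unit of generation $i+1$ is *attached* to every leaf of generation $i$. One further site, the *hub*, lies in no unit.

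Two distinct sites have a *level* and a *position*. If they lie in the same unit, let $w$ be the lowest node whose cluster contains both. Their level is the height of $w$. Their position is

- $0$, if both are owned by $w$;
- $i\in\{1,\dots,2b\}$, if one lies in the cluster of a child of $w$, and the other is owned by $w$ and first occurs in the $i$-th entry of that child's list;
- $2b+1$, otherwise.

All other pairs of distinct sites have level $L+1$. Their position is

- $1$, if one is a leaf and the other lies in the unit attached to it;
- $3$, if this is not the case and one of them lies in generation 1;
- $2$, otherwise.

Each site carries two points, one of each class. These two points have level $0$ and distance $z$. Points on distinct sites with level $h$ and position $i$ have distance

$$2^h(z+2i+s),\qquad s=\begin{cases}0&\text{for friends if }i\text{ is even, and for enemies if }i\text{ is odd},\\1&\text{otherwise.}\end{cases}\tag{3}$$

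Finally, let $Z$ be the number of sites. Replace each point on a leaf of generation $i$ by $ZM^{(g-i)L}$ copies at mutual distance $1$, keeping all other distances. The leaves of each generation now carry $2ZM^{gL}$ points, so $n\le4gZM^{gL}=2^{o(\nu)}$.

**Lemma 3.3.** *These distances form a metric. Any two distinct positive distances have ratio greater than $1+1/(2z)$. If $L=1$, there are at most $4b+12$ distinct positive distances.*

**Proof.** Making copies preserves the triangle inequality, so consider the points before this step. Distances of level $h$ have the form $2^hj$ for an integer $z\le j<2z$. Together with the distance $1$ between copies, this gives the claim on ratios. For $L=1$, the levels $0,1,2$ contribute at most $1$, $4b+4$ and $6$ values, and the copies contribute one more.

Any two clusters are nested or disjoint, so the two largest levels in a triangle are equal. If all three levels are equal, the sides are within a factor of two and the triangle inequality holds.

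Otherwise, two points $p,p'$ have the same level $h$ with the third point $p''$, and a smaller level with each other. Then $pp'$ is the shortest side, and its length is at least $z$. If $h\le L$, then $p$ and $p'$ share a site or the cluster of a child, so they have the same position with respect to $p''$. The two long sides then differ by at most $2^h\le z$. If $h=L+1$, they differ by at most $5\cdot2^{L+1}\le z$. □

**Lemma 3.4.** *Suppose the conclusion of Lemma 3.2 holds.*

*(a) If $\varphi$ is satisfiable, some set of at most $Q^5$ centroids has margin $1/(2z)$.*

*(b) If $\varphi$ is unsatisfiable, every set of at most $Q^{bgL}$ centroids has error at least $1/(8g)$.*

**Proof.** Given a nonempty set $S$ of centroids, call a site *selected* if it carries a point of $S$. For an unselected site $x$, take the lexicographically least pair (level, position) formed by $x$ and a selected site. Call $x$ *even* or *odd* according to the parity of this position. Formula (3) has two consequences.

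- If $x$ is even and every selected site carries centroids of both classes, then each point on $x$ has a friendly centroid strictly closer than all enemy centroids.
- If $x$ is odd, then all points of some class on $x$ are misclassified. Indeed, take a centroid attaining the least pair. Its enemies on $x$ are strictly closer to it than to any friendly centroid.

(a) Define *active* nodes recursively. The root of generation 1 is active. A child of an active node is active if its list is bad for $A^*$. The root of a unit attached to an active leaf is active. Take one centroid of each class on the hub, on every active leaf, and on every site of the copy of $A^*$ at every active internal node. The number of centroids is at most

$$2+2Q^4\,g(L+1)\,\nu^{(b+4)gL}\le Q^5.$$

We check that every unselected site $x$ is even.

If $x$ is owned by an active node, that node is internal and the least position is $0$.

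Suppose the owner of $x$ is inactive but the root of its unit is active. Take the highest inactive node in that unit whose cluster contains $x$. This cluster has no selected site, its parent is active, and its list is good for $A^*$. The least position is thus the index of an entry $F_j$, which is even.

Finally, suppose the root of the unit of $x$ is inactive. Then no site is selected in this unit, on the leaf to which it is attached, or in the units attached to its leaves. The least pair is $(L+1,2)$, attained by the hub.

Points on selected sites have a friendly centroid within distance $1$, and no enemy closer than $z$. So every point is strictly closer to a friendly centroid than to any enemy centroid, and Lemma 3.3 gives the margin.

(b) We may assume $S\ne\emptyset$. Call a node *touched* if its cluster contains a selected site. Walk from the root of generation 1 to a leaf of generation $g$. From an internal node, move to a uniformly random child. From a leaf, move to the root of the attached unit.

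At each of the $gL$ random steps, the chosen list is good for the selected sites owned by the current node with probability at most $\tau$. The last leaf is touched with probability at most $|S|/M^{gL}\le1/4$. So, with probability at least $1/2$, all lists on the walk are bad and the last leaf is untouched.

In this event, let $w$ be the first untouched node of the walk, and let $x$ be the leaf of the walk in the unit of $w$. Then $x$ is unselected, and it is odd in each of the three possible cases.

- If $w$ is the root of generation 1, the least position is $1$ or $3$.
- If $w$ is another root, the preceding leaf is selected, and the least position is $1$.
- Otherwise the parent of $w$ is touched and the list of $w$ is bad. The least position is the index of an entry $E_j$, or it is $2b+1$.

The walk visits a uniformly random leaf of every generation. Hence the fractions of odd leaves in the $g$ generations sum to at least $1/2$. At least $ZM^{gL}/2\ge n/(8g)$ points are misclassified. □

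**Neighborhood data set.** Here a point must see few enemies before its centroid, so a different construction is needed. We use layers whose densities change by a factor of two, as in the integrality gap of Guruswami and Zhou for Horn formulas [17].

A Label Cover instance is a biregular bipartite graph on $X\cup Y$, with alphabets $\Sigma_X,\Sigma_Y$ and a map $\pi_{xy}:\Sigma_X\to\Sigma_Y$ on each edge. A labeling $\sigma$ satisfies the edge if $\pi_{xy}(\sigma_x)=\sigma_y$. For suitable constant degrees and alphabets, it is NP-hard to distinguish *yes* instances, where all edges can be satisfied, from *no* instances, where at most a $1/128$ fraction can be satisfied [3, 21, 12].

**Lemma 3.5.** *There are absolute constants $\theta,c_0>0$ with the following property. For fixed $T\ge2$ and $g\ge1$, a Label Cover instance can be turned in polynomial time into a data set and a number $B$ such that:*

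*(a) for yes instances, $\mathrm{OPT}^{(T)}\le c_02^{-Tg}B$;*

*(b) for no instances, every set of at most $B$ centroids has error greater than $\theta/(8g)$.*

**Proof.** *Layers and tests.* Add unused symbols so that $|\Sigma_Y|=2D\ge4$. The atoms are now $U=Y\times\Sigma_Y$. The choices for $x\in X$ are $\Lambda_x=\{x\}\times\Sigma_X$, and $\Lambda=\bigcup_x\Lambda_x$. A choice $(x,\sigma)$ uses the atoms $(y,\pi_{xy}(\sigma))$ for all neighbors $y$ of $x$. Let the constant $\Delta$ bound both the number of atoms used by a choice and the number of choices using an atom.

In a no instance, a family of choices using at most $8|Y|$ atoms meets $\Lambda_x$ for at most half of the $x\in X$. Suppose otherwise. At most a quarter of the vertices $y$ have more than $32$ used atoms. So more than a quarter of the edges join an $x$ that has a choice to a $y$ with at most $32$ used atoms. Fix one choice at each such $x$, and label each $y$ by a random used atom. In expectation this satisfies more than a $1/128$ fraction of the edges, a contradiction.

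Put $b=T-1$ and $m=2bg+1\ge Tg$. Let $\Omega_1$ be a singleton, and define

$$\Omega_{j+1}=(\Omega_j\times U)^D,\qquad V_j=\Omega_j\times\Lambda,\qquad V=V_1\sqcup\dots\sqcup V_m.$$

An element $(\omega,\lambda)$ uses $(\omega,u)$ if $\lambda$ uses $u$. A *test* of layer $j$ is a triple $(\omega,x,i)\in\Omega_j\times X\times\{1,\dots,D\Delta\}$. It has two sets. The set $F$ is $\{\omega\}\times\Lambda_x$. The set $E$ consists of the $i$-th element of $V_{j-1}$ that uses a coordinate of $\omega$, and is empty if there is no such element or if $j=1$.

For $A\subseteq V$, let $f_j$ be the fraction of tests of layer $j$ in which $A$ meets $F$. Let $v_j$ be the fraction in which $A$ meets $E$ but not $F$. Let $\rho_j$ be the number of elements of $\Omega_j\times U$ used by $A$, divided by $8|Y||\Omega_j|$. For an absolute constant $C\ge2D\Delta$, every no instance satisfies

$$f_j\le C\rho_j\quad(j\ge1),\qquad\min\{2\rho_{j-1},1/2\}\le\rho_j+Cv_j\quad(j\ge2).\tag{4}$$

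The first inequality holds because $f_j\le|A\cap V_j|/(|\Omega_j||X|)\le8\Delta\rho_j|Y|/|X|$, and $|Y|/|X|$ is a constant.

For the second, a random $\omega\in\Omega_j$ has a used coordinate with probability

$$1-(1-4\rho_{j-1}/D)^D\ge\min\{2\rho_{j-1},1/2\}.$$

With probability at most $\rho_j$, more than $8|Y|$ pairs $(\omega,u)$ are used. If $\omega$ has the first property but not the second, then $A$ misses $F$ for at least half of the $x$, and meets $E$ for at least one $i$. This proves (4).

Set $\alpha=1/(6C)$, $\theta=\alpha/(8C)$ and $B=8\alpha|Y||\Omega_m|/\Delta$.

*The points.* The data set contains $V$, where $V_j$ has class $j\bmod2$, one hub of each class, and $2g+1$ groups of *probes*.

Split the layers $2,\dots,m$ into $g$ *runs* of $2b$ consecutive layers. Each run and each parity give a group. The group has one probe for each way of picking a test from each of the $b$ layers of that parity in the run. The class of the probe is the parity. Its list consists of the sets $F,E$ of its tests, in this order and highest layer first, followed by the hub of its class. The entries are disjoint, the sets $F$ contain friends, and the sets $E$ contain enemies.

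The last group has a probe of class $1$ for each test of layer $1$, whose list is just $F$. Duplicate probes uniformly so that all groups have a common size $Z\ge2(B+|V|+2)/\theta$.

Put $z=2b+3$. A point of $V$ is at distance $z$ from the hub of its class. A probe is at distance $z+i$ from the points in the $i$-th entry of its list. All remaining distances are $2z-1$ between enemies and $2z$ between friends. All positive distances lie in $[z,2z]$, so they form a metric.

*Yes instances.* Let $\sigma$ satisfy all edges, and put $U^*=\{(y,\sigma_y):y\in Y\}$. Let $\Omega_1^*=\Omega_1$, and let $\Omega_{j+1}^*$ consist of the tuples with a coordinate in $\Omega_j^*\times U^*$. Since $|U^*|/|U|=1/(2D)$, we have $|\Omega_j^*|\le2^{1-j}|\Omega_j|$.

Take as centroids both hubs and all sets $\Omega_j^*\times\{(x,\sigma_x):x\in X\}$. Since $|\Omega_{j+1}|\ge4|\Omega_j|$, their number is $O(2^{-m}|\Omega_m||X|)=O(2^{-m}B)$, with absolute implied constants.

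These centroids meet $F$ in every test of layer $1$, and in every test in which they meet $E$. So the nearest centroids of a probe are friends in its list, and the list contains at most $T-1$ enemies. Each point of $V$ is closer to its hub than to any enemy. This proves (a).

*No instances.* Suppose $|S|\le B$ and $S$ has error at most $\theta/(8g)$. Put $A=S\cap V$. Since $n\le4gZ$, at most $\theta Z/2$ points are misclassified. In particular, $S$ contains both classes.

A probe *fails* if the first entry of its list that meets $A$ is a set $E$, or if it is in the last group and $A$ misses its $F$. A failing probe is either misclassified or a member of $S$. So at most a $\theta$ fraction of each group fails.

The choice of $B$ gives $\rho_m\le\alpha$. Suppose $\rho_h\le\alpha$, where $h$ is the top layer of a run. We show for $j=h,h-1,\dots,h-2b$ that

$$\max_{j\le i\le h}\rho_i\le\alpha,\qquad\sum_{i=j}^h\rho_i\le3\alpha.\tag{5}$$

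Assume (5) for some $j>h-2b$. By (4), $\sum_{i=j}^hf_i\le1/2$. Let $I$ be the set of indices of one parity in $[j,h]$. A probe of the corresponding group fails if, among its tests of the layers in $I$, the set $A$ meets some $E$ and no $F$. The tests of a random probe are independent, so

$$\theta\ge\prod_{i\in I}(1-f_i)-\prod_{i\in I}(1-f_i-v_i)\ge\frac12\Big(1-e^{-\sum_{i\in I}v_i}\Big).$$

Hence $\sum_{i\in I}v_i\le4\theta$. Adding the two parities gives $C\sum_{i=j}^hv_i\le\alpha$.

For $j\le i\le h$ we now have $\rho_i+Cv_i\le2\alpha<1/2$, so (4) gives $2\rho_{i-1}\le\rho_i+Cv_i$. Taking $i=j$ gives $\rho_{j-1}\le\alpha$. Summing over $i$ gives $\sum_{i=j-1}^{h-1}\rho_i\le2\alpha$. Thus (5) holds for $j-1$.

Applying this to all runs, from the top down, gives $\rho_1\le\alpha$ and hence $f_1\le1/6$. Then at least $5/6$ of the last group fails, a contradiction. □

**Descriptors.** Both data sets have integer distances bounded by a constant $H$. They can be represented by binary descriptor arrays as follows. For each pair of points $p,p'$, introduce $H-d(p,p')$ coordinates in which only these two points equal $1$. Give each point at least one private coordinate, so that all arrays have the same weight $w$. The Hamming distance between distinct points is then $2w-2H+2d(p,p')$. Thus every Minkowski distance of finite order preserves all comparisons between distances.

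This representation need not preserve margins. The map $p\mapsto(d(p,x))_{x\in P}$ does, since it is an isometry into $L_\infty$.

## 4. Results

In this section we derive the lower bounds of Table 1, and then bound the error on unseen compounds. The constant $c>0$ is absolute and sufficiently small.

**The trade-off under a margin.**

**Theorem 4.1.** *Assume the randomized ETH, and fix $0<\varepsilon\le c$. No randomized polynomial time algorithm returns, with probability at least $2/3$, a set of centroids with error at most $\varepsilon$ and size at most*

*(a) $\mathrm{OPT}_\gamma^{\,c\ell_\gamma/\varepsilon}$, for any fixed $0<\gamma\le c$, even for the $L_\infty$ distance; or*

*(b) $\mathrm{OPT}^{\,ct/\varepsilon}$ on data with at most $t$ distinct positive distances, for any fixed $t\ge1/c$, even for binary descriptors under a Minkowski distance of finite order.*

*In both cases the number of descriptors is part of the input.*

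**Proof.** Use the nested data set with $g=\lfloor1/(9\varepsilon)\rfloor$, so that $\varepsilon<1/(8g)$.

For (a), take $b=\lfloor1/(8\gamma)\rfloor-1$ and $L=\lfloor\log_2(z/10)\rfloor$, where $z=4b+4$. Then $\gamma\le1/(2z)$. Since $\ell_\gamma=\Theta(\gamma^{-1}\log(1/\gamma))$, we also have $bgL/5\ge c\ell_\gamma/\varepsilon$.

For (b), take $b=\lfloor t/4\rfloor-3$ and $L=1$. By Lemma 3.3 there are at most $t$ distinct positive distances, and $bgL/5\ge ct/\varepsilon$.

Run the supposed algorithm, and accept if its output has error at most $\varepsilon$ and size at most $Q^{bgL}$. If $\varphi$ is satisfiable, the relevant optimum is at most $Q^5$ with high probability by Lemma 3.4(a), so we accept with probability at least $2/3-o(1)$. Otherwise, by Lemma 3.4(b), we accept with probability $o(1)$. The total running time is $2^{o(\nu)}$, contradicting the hypothesis. □

**The trade-off for fixed size neighborhoods.**

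**Theorem 4.2.** *Fix $T\ge2$ and $0<\varepsilon\le c$. Unless P = NP, no deterministic polynomial time algorithm always returns at most $2^{cT/\varepsilon}\,\mathrm{OPT}^{(T)}$ centroids with error at most $\varepsilon$. This holds even for binary descriptor arrays, of unrestricted length, under a Minkowski distance of finite order.*

**Proof.** Apply Lemma 3.5 with $g=\lfloor\theta/(8\varepsilon)\rfloor$. For small $c$ we have $2^{cT/\varepsilon}c_02^{-Tg}\le1$. On yes instances the algorithm would return at most $B$ centroids with error at most $\varepsilon$. On no instances there is no such set. □

**Accuracy on unseen compounds.** The standard sample compression argument [16] turns Theorem 2.4 into a bound on the test error that does not involve the dimension.

**Corollary 4.3.** *Let $P$ consist of $n$ independent examples from one distribution, with different classes at positive distance almost surely. With probability at least $1-\beta$, if the algorithm of Theorem 2.4 returns $N\le n/2$ centroids, then they misclassify a new example with probability at most*

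$$2\varepsilon+\sqrt{\frac{(N+1)\ln n+\ln(1/\beta)}{n}}.$$

**Proof.** Count ties as errors. This does not affect the points certified in Theorem 2.4. For each of the at most $n^N$ sets of $N$ indices, apply Hoeffding's inequality to the other $n-N\ge n/2$ examples, with failure probability $\beta/n^{N+1}$. Take a union bound over these sets and over $N$. The returned centroids err on at most a $2\varepsilon$ fraction of their other examples. □

## 5. Conclusion

For every fixed margin and every fixed positive training error, an efficient algorithm can select a number of centroids that is polynomial in the smallest size of a set with that margin, in any metric space. Under the randomized ETH, the best degree of this polynomial is $\Theta(\log(1/\gamma)/(\gamma\varepsilon))$ for small $\gamma$ and $\varepsilon$. For the neighborhood program of Dao *et al.*, with $T\ge2$ and small $\varepsilon$, the best factor is $2^{\Theta(T/\varepsilon)}$ unless P = NP.

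These are worst-case statements, and the bounds are large for the parameters used in practice. The margin lower bound is proved for general metrics and for $L_\infty$. Whether $L_1$ or Euclidean descriptors allow a smaller exponent remains open.
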